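# How Many Steps Can Hide a Smooth Field?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observations that are the sum of a smooth field, a step function with $M$ levels, and Gaussian noise. Vinas and Amini showed that without noise, graph connectivity and a gap between the levels identify the components. We drop the gap and ask how much of the field an arbitrary step function can conceal. For Hölder fields on a grid, we determine the minimax error up to constants independent of $M$, from constant down to polynomially small noise. At a fixed noise level, the field is recoverable with up to $\log n/(2\log\log n)$ levels, and the constant $1/2$ is sharp. With at least $\log n$ levels, the error has order $\min\{1,\sigma M^2/(\log n)^{3/2}\}$. For $M\ge9\log n$, knowing $\sigma$ only within a factor of two multiplies the second term by exactly the order $\log n$. The known-variance bounds come from results for point clouds in general metric spaces.

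## 1 Introduction

In nonparametric regression, a smooth function is recovered by averaging nearby observations, and smoothness and dimension set the accuracy [10]. Averaging fails when the signal has a second, discontinuous component. A basic instance is the step and smooth model of Vinas and Amini [12],

$$y_i=f^*(x_i)+\mu^*_{z_i^*}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $f^*$ is a smooth field, $\mu^*\in\mathbb R^M$ is a vector of levels, and $z^*\in[M]^n$ is a vector of labels. We take the $\varepsilon_i$ to be independent $N(0,\sigma^2)$.

Recovering the labels requires a gap between the levels. The field has no such obvious requirement, since confusing two nearly equal levels hardly changes it. Yet with enough levels a step function can imitate any field. In this paper we find how many levels this takes, and how accurately the field can be recovered when there are fewer. We place no restriction on the labels, or on the size or spacing of the levels.

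### 1.1 Applications

**Bias field correction.** After taking logarithms, (1) is a model of a magnetic resonance image contaminated by a bias field [12]. Correcting the image requires only $f^*$, so it can be possible even when the tissues are too similar to segment. Our results give the worst-case cost of allowing more tissue classes.

**Halftoning.** A printer imitates a smooth shade by varying the local frequencies of a few inks. Our lower bounds use the same mechanism. Our upper bounds show that no other arrangement of labels conceals more, up to a constant.

### 1.2 Prior Work

The closest work is [12]. It proves that noiseless least squares recovers the labels when $\omega(\rho_{\min})<\min_{k\ne l}|\mu_k^*-\mu_l^*|/(2M)$, in notation recalled below. Its analysis under noise relies on spectral conditions on the step component. We take from it the idea of propagating local information through a connected neighbor graph. Kim and Tagare [6] assume known level ratios. Zagorodnov and Hansen [14] compute the variance of a parametric field estimate for images made of equal-size regions. Lehéricy and Touron [7] prove consistency for trends under Markov labels.

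Locally, (1) resembles a Gaussian mixture. For fixed $M$, the optimal rate for estimating an $M$-atomic mixing distribution is $n^{-1/(4M-2)}$, by Heinrich and Kahn [4]. Wu and Yang [13] obtain the bound $O(M^{3/2}n^{-1/(4M-2)})$ for bounded means. The number $4M-2$ in our results has the same origin, and we use their moment-matching method. Ma, Wu and Yang [8] show that order $\log(1/\epsilon)/\log\log(1/\epsilon)$ freely chosen atoms are needed to approximate bounded mixtures to accuracy $\epsilon$. Polynomial test functions for separated mixtures appear in the recent papers [3, 9].

These results do not settle our question, because even exact knowledge of the local mixing distribution does not determine $f^*(x)$. We need to know how far one *fixed* set of levels can slide along another while some mixtures on the two sets remain indistinguishable. Our main technical result determines that distance up to universal constants.

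## 2 Identifiability Theory

Let $X=\{x_i\}_{i=1}^n$ lie in a metric space $(\mathcal X,d)$. For nondecreasing $\omega$, let

$$\mathcal F_\omega=\{f:X\to\mathbb R:\ |f(x)-f(x')|\le\omega(d(x,x'))\text{ for all }x,x'\in X\}.$$

Constants can be moved between the two components of (1), so we measure error by $\operatorname{osc}(h)=\max_Xh-\min_Xh$. We write $L=\log n$ and $a\wedge b=\min\{a,b\}$.

**Definition 1 (Connectivity and occupancy).** As in [12], the graph $G_\rho$ joins points at distance at most $\rho$, and $\rho_{\min}$ is the least radius at which it is connected. Put $V_i=\{j:d(x_i,x_j)\le\rho\}$. The *occupancy* is $N(\rho)=\min_i|V_i|$.

**Definition 2 (Minimax error).** $\mathfrak R$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P\{\operatorname{osc}(\hat f-f^*)>r\}\le1/4$ for all $(f^*,\mu^*,z^*)\in\mathcal F_\omega\times\mathbb R^M\times[M]^n$.

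**Definition 3 (Grid model).** In the grid model, $X=\{1/m,\dots,1\}^p$ carries the sup-metric, $n=m^p$ with $m\ge2$, and $\omega(u)=u^\beta$ with $0<\beta\le1$. We set $\alpha=p/\beta$.

The noiseless case is elementary and serves as a baseline.

**Proposition 1 (Noiseless recovery).** *If $\sigma=0$, every exact fit of (1) with $\hat f\in\mathcal F_\omega$ satisfies $\operatorname{osc}(\hat f-f^*)\le2(M^2-1)\omega(\rho_{\min})$. In the grid model with $M\ge2$, $\mathfrak R\asymp1\wedge M^2n^{-1/\alpha}$.*

The effect of noise is described by the function

$$H_M(\ell)=\frac{1+M^2/\ell}{\sqrt{M\wedge\ell}}\,\exp\Big(-\frac{\ell}{4M-2}\Big),\qquad\ell\ge1. \tag{2}$$

Our main results are the following two theorems, in which $C$ and $c$ are universal positive constants.

**Theorem 1 (Field recovery).** *Let $n\ge6$, $\sigma>0$, $\rho\ge\rho_{\min}$ and $N(\rho)\ge L^3$. For every $f^*\in\mathcal F_\omega$ and all levels and labels, the estimator of Section 3 satisfies, with probability at least $1-3/n$,*

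$$\operatorname{osc}(\hat f-f^*)\le C\Big\{M^2\omega(\rho)+\sigma H_M\Big(\log\frac{N(\rho)}{L}\Big)\Big\}.$$

**Theorem 2 (Field concealment).** *For every $n\ge3$, $M\ge1$ and $\sigma>0$, there is a vector of $M$ levels with the following property. On any design, and for any field with $0\le f\le c\sigma H_M(L)$, there are two distributions of independent labels such that the data with field $f$ under the first, and the data with field $0$ under the second, are within total variation $1/10$.*

**Example 1.** Take the levels $\{0,s\}$ and a field with values in $[0,s]$. When the field is present, use the upper level with probability $\frac12-\frac{f(x)}{2s}$. When it is absent, use probability $\frac12+\frac{f(x)}{2s}$. The two models have the same mean and variance at every point, so a field of height $\sigma n^{-1/6}$ can be concealed.

In general, $H_M$ is a product of two quantities. The factor $e^{-\ell/(4M-2)}/\sqrt{M\wedge\ell}$ is the spacing at which interlaced levels become indistinguishable. The factor $1+M^2/\ell$ counts the spacings over which this can be maintained.

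On a grid, the two arguments give matching bounds.

**Theorem 3 (Minimax rate).** *Fix $p,\beta$, $0\le\zeta<1/\alpha$ and $\bar\sigma\ge1$. In the grid model, for all large $n$, all $M\ge1$ and all $\sigma\in[n^{-\zeta},\bar\sigma]$,*

$$\mathfrak R\asymp1\wedge r_n,\qquad r_n=\sigma\,\frac{1+M^2/L}{\sqrt{M\wedge L}}\Big(\frac{L}{n\sigma^\alpha}\Big)^{1/(4M-2+\alpha)}. \tag{3}$$

*The constants and the threshold on $n$ depend only on $p,\beta,\zeta,\bar\sigma$. The lower bound holds even if the levels are revealed to the estimator.*

The rate has three regimes. In the first two rows below, $\sigma$ is fixed.

| Number of levels | Order of $r_n$ |
|---|---|
| $M\le\sqrt L$ | $M^{-1/2}(L/n)^{\beta/((4M-2)\beta+p)}$ |
| $\sqrt L\le M\le L$ | $M^{3/2}L^{-1}n^{-1/(4M)}$ |
| $M\ge L$ | $\sigma M^2L^{-3/2}$ |

At $M=1$ we obtain the classical sup-norm rate [10]. In the last two rows, smoothness and dimension affect only the constants.

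**Corollary 1 (Critical number of levels).** *Consider the grid model with $n\to\infty$.*

1. *If $\sigma=0$, then $\mathfrak R\to0$ if and only if $M=o(n^{\beta/(2p)})$.*
2. *If $n^{-\zeta}\le\sigma\le L^{-1/2}$ for some fixed $\zeta<1/\alpha$, then $\mathfrak R\to0$ if and only if $M=o(\sigma^{-1/2}L^{3/4})$.*
3. *If $\sigma>0$ is fixed, then $\mathfrak R\to0$ for $M\le\frac12L/\log L$. For any fixed $\lambda>\frac12$, we have $\mathfrak R\asymp1$ for $M\ge\lambda L/\log L$.*

Any fixed amount of noise thus lowers the tolerable number of levels from polynomial to sublogarithmic. Further smoothness cannot help: beyond the threshold in part 3, Theorem 2 conceals even a linear field.

## 3 Methods

Example 1 suggests fitting the whole local distribution of the data. Let $\Sigma$ be the set of permitted standard deviations, with $\Sigma=\{\sigma\}$ in Section 2. Write $N=N(\rho)$, and let $\Phi$ be the standard normal distribution function.

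A candidate $(f,\mu,z,s)\in\mathcal F_\omega\times\mathbb R^M\times[M]^n\times\Sigma$ has fitted values $\theta_j=f(x_j)+\mu_{z_j}$. We call it *feasible* if

$$\max_j|y_j-\theta_j|\le2\sigma\sqrt L, \tag{4}$$

$$\max_i\sup_{u\in\mathbb R}\Big|\frac1{|V_i|}\sum_{j\in V_i}\Big(1\{y_j\le u\}-\Phi\Big(\frac{u-\theta_j}{s}\Big)\Big)\Big|\le2\sqrt{L/N}. \tag{5}$$

The estimator $\hat f$ is the field of any feasible candidate, or $0$ if there is none. Condition (5) is a local form of minimum-distance estimation for mixtures [2].

### 3.1 Unknown Noise Level

Let $\mathfrak R_{\rm unk}$ be the minimax error when the standard deviation is only known to lie in $\Sigma=[\sigma/2,\sigma]$.

**Theorem 4 (Cost of an unknown variance).** *In the setting of Theorem 3, if $M\ge9L$, then*

$$\mathfrak R_{\rm unk}\asymp1\wedge\frac{\sigma M^2}{L^{1/2}},\qquad\text{whereas}\qquad\mathfrak R\asymp1\wedge\frac{\sigma M^2}{L^{3/2}}.$$

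The constructions explain the factor $L$. With known variance, both competing decompositions spend about $L$ levels wherever they imitate each other. With unknown variance, one of them can use a single level and attribute the remaining spread to noise.

## 4 Conclusion

A smooth field can be separated from a step function without any gap between the levels. We determined the cost as a function of the number of levels and located the point at which recovery becomes impossible.

These results are statistical, and we do not claim that the estimator can be computed efficiently. We have also not determined the exact rate for $0<\sigma\le n^{-1/\alpha+o(1)}$, or for unknown variance with $M<9\log n$.

## Appendix A: Identifiability Proofs

Let $\phi_s$ be the $N(0,s^2)$ density, $\phi=\phi_1$, and $d_K$ the Kolmogorov distance. Let $A$ and $B$ be the true and fitted level sets. Put

$$t_i=f^*(x_i)-\hat f(x_i),\qquad I=[\min_it_i,\max_it_i],\qquad\delta=|I|=\operatorname{osc}(\hat f-f^*).$$

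Along an edge of $G_\rho$, $t_i$ changes by at most $2\omega(\rho)$. For $\rho\ge\rho_{\min}$, connectivity therefore gives:

$$\text{consecutive values in the sorted list of the }t_i\text{ differ by at most }2\omega(\rho). \tag{6}$$

### A.1 Proof of Proposition 1

For an exact fit, $t_i\in B-A$, a set of at most $M^2$ points. The upper bound follows from (6). On the grid, the estimator $0$ also has error at most $1$.

For the lower bound, let $w=m^{-\beta}/2$. At points with first coordinate $(k+1)/m$, set $f=w\min\{M^2-1,\lfloor k^\beta\rfloor\}$. Since $|\lfloor k^\beta\rfloor-\lfloor k'^\beta\rfloor|\le2|k-k'|^\beta$, we have $f\in\mathcal F_\omega$.

Every value of $f$ is $w(Mu+v)$ with integers $0\le u,v<M$. Hence $f$ with the levels $\{-wv\}$ can produce the same data as $0$ with the levels $\{wMu\}$. Thus $\mathfrak R\ge\operatorname{osc}(f)/2\gtrsim1\wedge M^2m^{-\beta}$. ∎

### A.2 Proof of Theorem 1

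Set $\eta=2\omega(\rho)$, $\ell=\log(N/L)$ and $\epsilon=4e^{-\ell/2}$. The first lemma also covers the unknown variance of Section 3.1. In it, $s^*$ and $\hat s$ are the true and fitted standard deviations.

**Lemma 1.** *With probability at least $1-3/n$, for every $t\in I$ there are probability measures $P$ on $A+t+[-\eta,\eta]$ and $Q$ on $B+[-\eta,\eta]$ such that*

$$d_K(P*\phi_{s^*},Q*\phi_{\hat s})\le\epsilon,$$

*and every point of $\operatorname{supp}P$ is within $4\sigma\sqrt L+\eta$ of $B$.*

*Proof.* The truth violates (4) with probability at most $2/n$. For (5), fix $i$ and consider the quantiles of orders $1/n,\dots,(n-1)/n$ of the averaged distribution function. By Hoeffding's inequality, the deviation at each exceeds $\sqrt{2L/N}$ with probability at most $2n^{-4}$. Between quantiles, monotonicity adds at most $1/n$. So the truth is feasible with probability at least $1-3/n$.

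On this event, use (6) to pick $i$ with $|t-t_i|\le\omega(\rho)$. Let $P$ and $Q$ be the empirical measures of $\theta_j^*-\hat f(x_i)$ and $\hat\theta_j-\hat f(x_i)$ over $j\in V_i$. The modulus of continuity gives the stated supports. The other two claims follow from (5) and (4), applied to both candidates. ∎

The rest of the proof is deterministic, with $s^*=\hat s=\sigma$. We must show that $\delta\le C(M^2\eta+\sigma H_M(\ell))$.

If $\eta>\sigma$, we may replace $\sigma$ by $\eta$, because further convolution does not increase $d_K$ and $H_M\le2M^2$. After rescaling, we may therefore assume

$$\sigma=1,\qquad\eta\le1,\qquad\delta>10^5M^2\eta.$$

The occupancy condition gives $\ell\ge1$ and $\sqrt L\le e^{\ell/4}$.

Let $K_t(u)=\#\{(a,b)\in A\times B:|a+t-b|\le u\}$. Writing $\operatorname{avg}$ for the average over $t\in I$, we have

$$\operatorname{avg}K_t(u)\le2M^2u/\delta. \tag{7}$$

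Let $J$ count the $a\in A$ for which $P$ charges $a+t+[-\eta,\eta]$. By Lemma 1,

$$J\le M\wedge K_t(6\sqrt L). \tag{8}$$

Discard the finitely many $t\in B-A$, and sort $(A+t)\cup B$. A *switch* is the midpoint of two consecutive points that come from different sets. Those two points are its *endpoints*. The set $\mathcal S_t$ of switches has between $1$ and $2M-1$ elements. Define

$$\Lambda_t(R)=\max_{x\in A+t}\ \sum_{r\in\mathcal S_t}\log\Big(1+\frac R{|r-x|}\Big).$$

**Lemma 2.** *For every $R\ge0$, $\operatorname{avg}\Lambda_t(R)\le18M\sqrt{R/\delta}$.*

*Proof.* Fix $x\in A+t$, and let $S(u)$ count the switches within distance $u$ of $x$. Since $x$ is not strictly between the endpoints of any switch, the endpoints of these switches lie in $[x-2u,x+2u]$. Each point is an endpoint of at most two switches. Hence

$$[x-2u,x+2u]\text{ contains at least }S(u)/2\text{ points of each of }A+t\text{ and }B. \tag{9}$$

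It follows that $S(u)\le2\sqrt{K_t(4u)}$, a bound independent of $x$. Now $\log(1+R/v)=\int_v^\infty\frac{R\,du}{u(u+R)}$, so Jensen's inequality and (7) give

$$\operatorname{avg}\Lambda_t(R)\le\int_0^\infty2\sqrt{\frac{8M^2u}\delta}\,\frac{R\,du}{u(u+R)}=4\sqrt2\,\pi M\sqrt{R/\delta}.\qquad∎$$

Call $t$ *regular* if $\Lambda_t(2\eta)\le\log2$. By Lemma 2 and Markov's inequality, regular shifts fill at least $7/8$ of $I$.

Let $\xi\ge0$ be a random variable with $\xi^2$ standard exponential, so that $\mathbb Ee^{\xi^2/2}=2$.

**Lemma 3.** *If $t\in I$ is regular, then*

$$e^{\ell/2}\le48J\,\mathbb Ee^{\Lambda_t(10\xi)}. \tag{10}$$

*Proof.* Some $x\in A+t$ has $P(x+[-\eta,\eta])\ge1/J$. Translate so that $x=0$. We use a polynomial with prescribed sign changes, a classical device [5]:

$$T(u)=\prod_{r\in\mathcal S_t}(1-u/r).$$

It is positive on $A+t$ and negative on $B$. By regularity, $\sum_r2\eta/|r-x'|\le1$ for all $x'\in A+t$. Each switch is therefore at least $2\eta$ from $A+t$, and it is equally far from $B$. So $T\ge0$ on $\operatorname{supp}P$ and $T\le0$ on $\operatorname{supp}Q$. On $[-\eta,\eta]$ we have $T\ge1-\sum_r\eta/|r|\ge1/2$. Consequently,

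$$\int T(u)e^{-u^2/4}\,d(P-Q)(u)\ge\frac{e^{-1/4}}{2J}\ge\frac1{3J}. \tag{11}$$

To bound this integral from above, put $h_w(y)=e^{2wy-y^2/2}$ for $w\in\mathbb C$. Gaussian integration gives

$$(h_w*\phi)(u)=2^{-1/2}e^{w^2+wu-u^2/4},$$

$$\|h_w'\|_1\le\sqrt{2\pi}\,e^{2(\Re w)^2}\sqrt{1+4(\Im w)^2}\le\sqrt{2\pi}\,e^{2|w|^2}.$$

Integrating by parts against the difference of the two distribution functions, we obtain

$$\Big|\int e^{wu-u^2/4}\,d(P-Q)(u)\Big|\le4\epsilon\,e^{3|w|^2}.$$

For $k\ge1$, Cauchy's estimate on the circle $|w|^2=k/6$ yields

$$\Big|\int u^ke^{-u^2/4}\,d(P-Q)(u)\Big|\le4\epsilon(6ek)^{k/2}\le4\epsilon\,\mathbb E(10\xi)^k.$$

The last step uses $\mathbb E\xi^k\ge(k/2e)^{k/2}$. The final bound also holds for $k=0$. Expanding $T$, the integral in (11) is at most $4\epsilon\,\mathbb E\prod_r(1+10\xi/|r|)$, which proves (10). ∎

We now apply Lemma 3 in two ways.

**Many levels.** Write $\delta=\kappa M^2\ell^{-3/2}$ and suppose $\kappa\ge1800^2$. By Lemma 2, (7), (8) and Markov's inequality, each of the following fails on at most a quarter of $I$:

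$$\Lambda_t(\sqrt\ell)\le72\ell/\sqrt\kappa\le\ell/25,\qquad J\le48\ell^{3/2}e^{\ell/4}/\kappa.$$

Choose a regular $t$ satisfying both. Each sum in the definition of $\Lambda_t$ is increasing and concave in $R$ and vanishes at $0$. Hence

$$\Lambda_t(10\xi)\le(1+10\xi/\sqrt\ell)\,\ell/25\le\ell/8+\xi^2/2.$$

Then (10) gives $\kappa\le C\ell^{3/2}e^{-\ell/8}\le C'$. Thus in all cases

$$\delta\le CM^2\ell^{-3/2}.$$

This proves the theorem when $\ell\le C_1M$, for any universal $C_1$, since then $H_M(\ell)\ge e^{-C_1/2}M^2\ell^{-3/2}$.

**Few levels.** Suppose $\ell>C_1M$, with $C_1$ to be chosen. The regular shifts with $\Lambda_t(\delta)\le72M$ fill at least $5/8$ of $I$. Choose two of them, $t$ and $t'$, with $|t-t'|\ge\delta/2$, named so that $|\mathcal S_t|\le|\mathcal S_{t'}|$. Write

$$\nu=|\mathcal S_t|=2M-1-j,\qquad j\ge0.$$

We first show that interlacing at two distant shifts forces the levels to spread out. Let $F_A(u)=|A\cap(-\infty,u]|$, and define $F_B$ likewise. The merged list at shift $t$ has $2M-j$ runs and at most $2M$ points, so deleting at most $j$ points makes it alternate. Hence $|F_A(u-t)-F_B(u)|\le j+1$ for every $u$. The same holds at $t'$. Subtracting, every interval $(v,v+\delta/2]$ contains at most $2j+2$ points of $A$.

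By (9), for each $x\in A+t$,

$$S(u)\le2(2j+2)(8u/\delta+1)\le32(j+1)(u+\delta)/\delta.$$

So the distance $v_i$ from $x$ to its $i$th nearest switch satisfies $v_i+\delta\ge i\delta/(32(j+1))$. Put $w=(j+1)/(\delta\sqrt M)$. Using $1+R/v\le(1+\delta/v)(1+R/(v+\delta))$, we get

$$e^{\Lambda_t(10\xi)}\le e^{72M}\prod_{i=1}^\nu\Big(1+\frac{320w\xi\sqrt M}i\Big)\le e^{72M}\frac{(2M)^\nu}{\nu!}(1+w)^\nu\Big(1+\frac{160\xi}{\sqrt M}\Big)^\nu.$$

The right side is at most $e^{74M+320\sqrt M\xi}(1+w)^\nu$. Take expectations and use (10) with $J\le M$. For a universal $C_2\ge2$,

$$e^{\ell/2}\le e^{C_2M}(1+w)^\nu.$$

Set $C_1=4C_2$ and $\lambda=\ell/2-C_2M$. Then $\lambda\ge\ell/4\ge\nu$, so $w\ge\frac12e^{\lambda/\nu}$. Moreover,

$$\frac\lambda\nu\ge\frac\lambda{2M-1}+\frac{j\lambda}{(2M-1)^2}\ge\frac\ell{4M-2}-C_2+\frac{j\ell}{16M^2}.$$

Therefore

$$\delta=\frac{j+1}{w\sqrt M}\le\frac{Ce^{-\ell/(4M-2)}}{\sqrt M}\,(j+1)e^{-j\ell/(16M^2)}\le C'H_M(\ell),$$

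because $(j+1)e^{-j/b}\le1+b$ for all $b>0$. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *For every $M\ge1$ and $\ell\ge1$, there is a set $A$ with $|A|\le M$ and the following property. For every $t\in[0,cH_M(\ell)]$, there are probability measures $P_t$ on $A+t$ and $Q_t$ on $A$ with $\mathrm{KL}(P_t*\phi\,\|\,Q_t*\phi)\le e^{-\ell}$.*

*Proof.* For $k\ge1$, put

$$E_k=\{0,\dots,k-1\},\qquad s=\frac{e^{-\ell/(4k-2)}}{7\sqrt k}.$$

We first construct $P$ on $sE_k+u$ and $Q$ on $sE_k$, for $0\le u<s$. If $u=0$, take $P=Q$. Otherwise the two sets interlace. The coefficients of the divided difference on their $2k$ points alternate in sign and annihilate polynomials of degree at most $2k-2$. Normalizing the positive and negative parts gives $P$ and $Q$ with equal moments up to that degree.

Translate so that $Q$ has mean zero. Both supports then lie in $[-b,b]$, where $b=ks$. Jensen's inequality gives $Q*\phi\ge e^{-b^2/2}\phi$. Expanding in Hermite polynomials, as in [13], gives

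$$\mathrm{KL}\le\chi^2\le e^{b^2/2}\sum_{i\ge2k-1}\frac{4b^{2i}}{i!}\le4e^{3b^2/2}\Big(\frac{eb^2}{2k-1}\Big)^{2k-1}\le(49ks^2)^{2k-1}=e^{-\ell}.$$

Here we used $b^2\le k\le2k-1$.

It now suffices to find $k$ and a set $Z$ of at most $M$ integers such that $Z\cap(Z+i)$ contains a translate of $E_k$ for every integer $0\le i<U$. Indeed, $A=sZ$ then works for all $t\in[0,Us)$. We need $Us\gtrsim H_M(\ell)$.

*Case $M\le4\ell$.* Take $j=\lfloor M^2/(8\ell)\rfloor\le M/2$, $k=M-j$, $Z=E_M$ and $U=j+1$. Then $U\gtrsim1+M^2/\ell$, and

$$\frac\ell{4k-2}-\frac\ell{4M-2}\le\frac{2j\ell}{M^2}\le\frac14.$$

Hence $Us\gtrsim H_M(\ell)$.

*Case $M>4\ell$.* We thicken the classical difference basis made of a fine and a coarse progression. Take $k=\lceil\ell\rceil$, $q=\lfloor M/4\rfloor$, $q'=\lfloor M/(2k)\rfloor$ and

$$Z=\{-q+1,\dots,-1\}\cup\bigcup_{v=0}^{q'-1}(vq+E_k).$$

Then $|Z|\le M$. If $i=vq+w$ with $0\le v<q'$ and $0\le w<q$, the block $E_k-w\subset Z$ is carried by $i$ to $vq+E_k\subset Z$. So we may take $U=qq'\gtrsim M^2/\ell$. Since $s\gtrsim\ell^{-1/2}$, again $Us\gtrsim H_M(\ell)$. ∎

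To prove Theorem 2, rescale to $\sigma=1$ and take $\ell=\log(50n)$, so that $H_M(\ell)\asymp H_M(L)$. At $x_i$, draw the noiseless value from $P_{f(x_i)}$ when the field is present and from $Q_{f(x_i)}$ when it is absent. The total divergence is at most $1/50$, and Pinsker's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3

Constants may now depend on $p,\beta,\zeta,\bar\sigma$. Put

$$q=4M-2,\qquad\Gamma=\frac{1+M^2/L}{\sqrt{M\wedge L}},\qquad N_0=(n\sigma^\alpha/L)^{q/(q+\alpha)}.$$

Then, for large $n$ and uniformly in $M$,

$$r_n=\sigma\Gamma N_0^{-1/q},\qquad nr_n^\alpha=LN_0\Gamma^\alpha,\qquad\log N_0\asymp L,\qquad(M\wedge L)^{-5/2}\le\Gamma/M^2\le2.$$

**Upper bound.** If $r_n\ge1$, use $\hat f=0$. Otherwise choose $\rho^\beta=r_n/M^2$. Then

$$N(\rho)\ge n\rho^p\ge LN_0(M\wedge L)^{-5\alpha/2}\ge n^c.$$

In particular $\rho\ge1/m$, and Theorem 1 applies. Its value of $\ell$ satisfies $\ell\asymp L$ and $\ell\ge\log N_0-\frac{5\alpha}2\log M$. As $M^{1/q}$ is bounded, $\sigma H_M(\ell)\lesssim r_n$. Also $M^2\omega(\rho)=r_n$.

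**Lower bound.** For a small constant $c_0\le e^{-2}$, put

$$\delta=c_0(1\wedge r_n),\qquad h=\delta^{1/\beta},\qquad b=\tfrac12\log(1/\delta),\qquad\ell=\log(3^pn\delta^\alpha/b).$$

For large $n$ we have $n\delta^\alpha\ge n^c$. Hence $mh\ge1$, $1\le b\le L$ and $1\le\ell\le2L$.

We claim that $L/b\le CM^2$. This is immediate if $M\ge\sqrt L$. Otherwise $\Gamma\le2$, so $r_n\le2\bar\sigma e^{-cL/M}$ and $b\gtrsim L/M$. It follows that

$$e^\ell\le3^pN_0\Gamma^\alpha L/b\le N_0(2M)^C.$$

Thus $\sigma H_M(\ell)\gtrsim r_n$, with a constant independent of $c_0$. For small $c_0$, Lemma 4, rescaled by $\sigma$, therefore covers every shift in $[0,\delta]$. Fix its level set.

Choose grid points $u_0,\dots,u_K$ at mutual distance at least $2h$, with $K+1\ge(3h)^{-p}\ge3^{-p}/\delta$. For $\tau\in\{0,1\}^K$, define

$$f_\tau(x)=\max_{1\le k\le K}\tau_k\big(\delta-\|x-u_k\|_\infty^\beta\big)_+\in\mathcal F_\omega.$$

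The bumps have disjoint supports, each containing at most $3^pn\delta^\alpha$ points. Every $f_\tau$ vanishes at $u_0$, so $\operatorname{osc}(f_\tau-f_{\tau'})\ge\delta$ for $\tau\ne\tau'$.

Draw $\tau$ uniformly. At a point where bump $k$ has height $t>0$, independently draw the noiseless value from $P_t$ if $\tau_k=1$ and from $Q_t$ if $\tau_k=0$. Use a fixed label elsewhere. This produces $K$ independent binary testing problems, each with divergence at most $b$.

Any test between laws with divergence at most $b$ has average error at least $e^{-b}/4$, by the Bretagnolle–Huber inequality [11, Chapter 2]. For small $c_0$, the probability of identifying $\tau$ is therefore at most $(1-\sqrt\delta/4)^K\le e^{-1}$. An estimate with error below $\delta/2$ identifies $\tau$, so $\mathfrak R\ge\delta/2$. ∎

### A.5 Proof of Corollary 1

Part 1 follows from Proposition 1.

For part 2, put $M_*=\sigma^{-1/2}L^{3/4}\ge L$. When $M\gtrsim L$, (3) gives $r_n\asymp(M/M_*)^2$. When $M\le L$, the bound $N_0^{-1/q}\le e^{-cL/M}\lesssim(M/L)^{3/2}$ gives $r_n\lesssim(M/M_*)^2$. These two facts give both directions.

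For part 3, take $M=\lfloor\lambda L/\log L\rfloor$ in (3). Then

$$r_n\asymp L^{1/2-1/(4\lambda)}(\log L)^{-3/2}.$$

This tends to $0$ at $\lambda=1/2$ and to infinity for $\lambda>1/2$. Finally, $\mathfrak R$ is nondecreasing in $M$. ∎

## Appendix B: Supplement to Section 3.1

We prove Theorem 4. The statement about $\mathfrak R$ is contained in Theorem 3.

### B.1 Upper Bound

We may assume $\sigma M^2/\sqrt L<1$. Choose $\rho^\beta=\sigma/\sqrt L$, so that $N\ge n\rho^p\ge n^c$. Rescale to $\sigma=1$. For large $n$, Lemma 1 and (7)–(8) hold with $\eta=2/\sqrt L\le1/2$ and $\epsilon\le n^{-c_1}$, for some $c_1>0$.

Let $\Delta=C_3/\sqrt L\le1$, with $C_3$ to be chosen, and suppose $\delta\ge8M^2(\Delta+2\eta)$. By (7),

$$\operatorname{avg}K_t(\Delta+2\eta)\le1/4,\qquad\operatorname{avg}K_t(6\sqrt L)\le3L/8.$$

So for some $t$, the supports of $P$ and $Q$ are at least $\Delta$ apart and $J\le L$.

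Write $\widetilde g(u)=\int g(x)e^{-2\pi iux}dx$. We use the classical extremal function that gives the one-dimensional Cohn–Elkies bound [1]:

$$\psi(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)},\qquad\widetilde\psi(u)=\Big(1-|u|+\frac{\sin2\pi|u|}{2\pi}\Big)1\{|u|\le1\}.$$

Here $\psi\le0$ for $|x|\ge1$. Also $\widetilde\psi\ge0$ everywhere, and $\widetilde\psi\ge1/2$ on $[-\frac12,\frac12]$.

Define $g$ by $\widetilde g(u)=\Delta\widetilde\psi(\Delta u)e^{2\pi^2\hat s^2u^2}$, and put $h=g*P$. Since $g*\phi_{\hat s}=\psi(\cdot/\Delta)$,

$$\int h\,d(Q*\phi_{\hat s})=\iint\psi\Big(\frac{b-a}\Delta\Big)dP(a)\,dQ(b)\le0.$$

On the other hand,

$$\int h\,d(P*\phi_{s^*})=\int\Delta\widetilde\psi(\Delta u)\,e^{2\pi^2(\hat s^2-(s^*)^2)u^2}|\widetilde P(u)|^2du\ge c\Delta\int(1-2|u|)_+|\widetilde P(u)|^2du.$$

The inverse transform of $(1-2|u|)_+$ is nonnegative, and is at least $2/\pi^2$ on $[-1,1]$. Since $P$ is carried by $J$ intervals of length at most $1$, Cauchy–Schwarz bounds the last integral below by $c/J$.

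The function $\widetilde g$ is Lipschitz and supported in $[-1/\Delta,1/\Delta]$. By Cauchy–Schwarz and Plancherel,

$$\|h'\|_1\le\|g'\|_1\le C\big(\|u\widetilde g\|_2+\|(u\widetilde g)'\|_2\big)\le Ce^{C/\Delta^2}.$$

Integration by parts now gives

$$cL^{-3/2}\le\epsilon\|h'\|_1\le Cn^{-c_1+C/C_3^2}.$$

For a large constant $C_3$ and large $n$, this is impossible. Hence, in the original units, $\delta\lesssim\sigma M^2/\sqrt L$. ∎

### B.2 Lower Bound

Rescale to $\sigma=1$, and put

$$s=L^{-1/2},\qquad W=(M-1)s,\qquad A=s\{0,\dots,M-1\},\qquad B=\tfrac W2\{1,\dots,M\}.$$

For each $t\in[0,(M-1)W/2]$, some $b\in B$ lies in $[t+W/4,t+3W/4]$. Since $M\ge9L$, we have $W/4\ge2\sqrt L$. Thus $A+t$ contains every point of $t+s\mathbb Z$ within $2\sqrt L$ of $b$.

Give each $x\in t+s\mathbb Z$ the weight $s\phi_{\sqrt3/2}(x-b)$. Completing the square and applying Poisson summation, we have uniformly in $t$ and $y$

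$$\begin{aligned}\sum_xs\,\phi_{\sqrt3/2}(x-b)\,\phi_{1/2}(y-x)&=\phi(y-b)\sum_xs\,\phi_{\sqrt3/4}\big(x-b-\tfrac34(y-b)\big)\\&=\phi(y-b)\big(1+O(e^{-3\pi^2L/8})\big).\end{aligned}$$

The total weight outside $A+t$ is $O(n^{-8/3})$. Restricting to $A+t$ and normalizing gives a probability measure $P_t$ with

$$\mathrm{TV}\big(P_t*\phi_{1/2},\,N(b,1)\big)=O(n^{-2}).$$

Return to the original units. Let $f$ be $\delta$ times the first coordinate, where

$$\delta=1\wedge\frac{\sigma(M-1)^2}{2\sqrt L}.$$

Then $f\in\mathcal F_\omega$ and $\operatorname{osc}(f)\ge\delta/2$. Apply the construction independently at each design point. The data with field $f$, levels $\sigma A$ and standard deviation $\sigma/2$ are within total variation $O(1/n)$ of the data with field $0$, levels $\sigma B$ and standard deviation $\sigma$. No test can be correct with probability $3/4$ under both laws, so $\mathfrak R_{\rm unk}\ge\delta/4$. ∎
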